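\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\mH}{\mathcal H}
\newcommand{\mE}{\mathcal E}
\newcommand{\mU}{\mathcal U}
\newcommand{\mW}{\mathcal W}
\newcommand{\FNN}{\mathcal F_{\mathrm{FNN}}}
\newcommand{\SSNN}{\mathcal F_{\mathrm{SSNN}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Deep ReLU Approximation\\ with Uniformly Bounded Norm Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the product of layer norms certifies that a neural network is stable under perturbations of its input. Shi, Chen, Huang and Wang (2026) proved that $s$-H\"older functions on $[0,1]^d$ with $s>d/2+1$ can be approximated with error $O(D^{-s/d})$ by ReLU networks of depth $O(D\log D)$ whose width and split spectral norm product stay bounded. Their proof patches together local Taylor polynomials and uses separate constructions for three ranges of Taylor orders. We give a short proof of the same theorem that uses no localization. The target is expanded in ridge functions of a single periodic Bernoulli polynomial, and the terms are added one after another at the price of a factor $e$ in the norm product. The smoothness condition is used once, to sum a geometric series, and the width is linear in $d$. We also derive in full the resulting prediction rate for penalized least squares.
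\end{abstract}

\noindent\textit{MSC subject classifications.} Primary 62G08; secondary 68T07, 41A25.

\noindent\textit{Keywords.} Approximation theory, Bernoulli polynomials, deep neural networks, spectral norm.

\section{Introduction}\label{sec:intro}

Deep ReLU networks attain nearly minimax rates in nonparametric regression \citep{SH20}. When the inputs are noisy, estimated or adversarially perturbed, one also wants the fitted network to have a small Lipschitz constant. The usual certificate for this property is a product of norms of the weight matrices. It is therefore natural to ask how well networks approximate when such a product is held fixed.

Several answers are available. \citet{JWY23} obtained rates in which the norm budget grows with the accuracy. \citet{YZ25} kept the budget fixed for sufficiently smooth targets by widening a shallow network. \citet{Gou26} and \citet{MFS26} proved universality under layerwise spectral constraints, with both width and depth allowed to grow. \citet{SCHW26} introduced the split spectral norm product (SSNP) and obtained a rate in the depth alone. For $s>d/2+1$, they approximate $s$-H\"older functions with error $O(D^{-s/d})$ at depth $O(D\log D)$, with bounded width and bounded SSNP. This theorem leads to a regression estimator with a nearly optimal rate and a bounded expected Lipschitz constant.

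Their proof, which is the only one we know, starts from local Taylor polynomials and a partition of unity. On a grid of mesh $1/K$ there are about $K^d$ partition weights, each with slope of order $K$. Keeping these slopes out of the norm product takes one construction for the Taylor terms of order zero, a second for orders $1$ to $d$, and a third for higher orders.

In this paper, we prove the same theorem from a global expansion. Two observations suffice. First, any number of networks can be added at fixed width, with a norm product at most $e$ times the sum of the individual products. For a Fourier expansion, this sum is controlled by the first moment of the coefficients, the quantity used by \citet{Bar93}, which is finite when $s>d/2+1$. Second, the cosine can be exchanged for a wave that is a polynomial on each period, because the exchange is an invertible operator on the H\"older space. One fixed polynomial of one variable is then the only nonlinear function that has to be approximated. Apart from elementary analysis, the proof uses only Whitney's extension theorem.

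Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:key} proves the two observations. Section~\ref{sec:app} proves the approximation theorem and compares the argument with earlier ones. Section~\ref{sec:est}, which is not needed for that theorem, derives the regression bound. Section~\ref{sec:con} closes with a brief discussion.

\section{Preliminaries}\label{sec:pre}

We recall the function classes of \citet{SCHW26} and introduce a convenient way to write networks. In Sections~\ref{sec:pre}--\ref{sec:app}, the letter $C$ denotes a constant that depends only on $d$ and $s$ and may change from line to line.

\subsection{H\"older classes}

For $s>0$, put $u=\lceil s\rceil-1$. For a function $f$ on $\Omega=[0,1]^d$ or $\Omega=\R^d$, let $\|f\|_\infty$ be its supremum norm on $\Omega$, and let
\[
\|f\|_{\mH^s}=\max\bigg\{\max_{\|w\|_1\le u}\|\partial^wf\|_\infty,\ \max_{\|w\|_1=u}\,\sup_{x\ne y}\frac{|\partial^wf(x)-\partial^wf(y)|}{\|x-y\|_2^{s-u}}\bigg\}.
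\]
The ball of radius $B_0$ on the cube is denoted by $\mH^s([0,1]^d,B_0)$. We write $\mE^s$ for the Banach space of real $\Z^d$-periodic functions $g$ on $\R^d$ with $g(-y)=g(y)$ and $\|g\|_{\mH^s}<\infty$.

We use Whitney's extension theorem in the following form: every $f\in\mH^s([0,1]^d,1)$ extends to a function $\tilde f$ on $\R^d$ with $\|\tilde f\|_{\mH^s}\le C$. See \citet[Chapter VI, Theorem 4]{Ste70}, whose hypotheses hold on the cube by Taylor's formula.

\subsection{Neural network classes}

Let $\sigma(t)=\max\{t,0\}$ act on vectors coordinatewise. The class $\FNN(L,\mW)$ consists of the networks $f=\phi_{L+1}\circ\sigma\circ\phi_L\circ\cdots\circ\sigma\circ\phi_1$ from $\R^d$ to $\R$, where $\phi_\ell(z)=W^{(\ell)}z+b^{(\ell)}$ and every layer has at most $\mW$ units. A set of units in hidden layer $\ell$ is \emph{admissible} if it contains no two distinct units $i,j$ with $(W^{(\ell)}_i,b^{(\ell)}_i)=-(W^{(\ell)}_j,b^{(\ell)}_j)$, where $W_i^{(\ell)}$ is the $i$th row. In the input and output layers, the full set of units is the only admissible set. The SSNP of this representation is
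\[
\rho(f)=\prod_{\ell=1}^{L+1}\max_{I,I'}\big\|W^{(\ell)}_{I,I'}\big\|_{\op},
\]
where the row set $I$ and the column set $I'$ range over the admissible sets of layers $\ell$ and $\ell-1$. Finally, $\SSNN(L,\mW,G)=\{f\in\FNN(L,\mW):\rho(f)\le G\}$.

The SSNP was designed so that absolute values cost nothing, and we work with them directly. A \emph{fold} is a map $\R^q\to\R^q$ that replaces some coordinates, possibly none, by their absolute values. A \emph{chain} is a composition of finitely many affine maps and folds. Its \emph{length} is the number of folds, its \emph{width} is the largest dimension that occurs, and its \emph{cost} is the product of the spectral norms of the linear parts of its affine maps. Under composition, lengths add and costs multiply. The cost of a chain bounds its Lipschitz constant on the whole space.

\begin{lemma}\label{lem:chain}
Let $L\ge1$ be an integer. A chain $\R^d\to\R$ of length at most $L$, width at most $w$ and cost at most $G$ is represented by a network in $\SSNN(L,2w,G)$.
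\end{lemma}

\begin{proof}
Inserting identity maps and merging adjacent affine maps does not increase the cost. We may thus write the chain as $\alpha_{L+1}\circ\psi_L\circ\alpha_L\circ\cdots\circ\psi_1\circ\alpha_1$, where $\psi_\ell$ is a fold and $\alpha_\ell$ is affine with linear part $A_\ell$. We have $\psi_\ell(v)=\sigma(v)+S_\ell\sigma(-v)$ for a diagonal matrix $S_\ell$ of signs. Give hidden layer $\ell$ the preactivations $(v,-v)$, where $v$ is the output of $\alpha_\ell$. The weight matrices are then
\[
W^{(\ell)}=\begin{pmatrix}\Id\\-\Id\end{pmatrix}A_\ell\begin{pmatrix}\Id&S_{\ell-1}\end{pmatrix},
\]
without the right factor if $\ell=1$ and without the left factor if $\ell=L+1$. The hidden units come in opposite pairs, and an admissible set contains at most one unit of each pair. Hence each $W^{(\ell)}_{I,I'}$ is a submatrix of $A_\ell$, up to the order and signs of its rows and columns. Its norm is at most $\|A_\ell\|_{\op}$.
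\end{proof}

\section{Two key techniques}\label{sec:key}

The first technique controls the norm product, and the second controls the depth.

\subsection{Sequential summation at bounded cost}

To add many networks at fixed width, one carries the input and a running sum through all layers; see, for example, \citet{DDFHP22}. Done naively, this multiplies the cost by a constant for every term. We avoid the loss by placing the square root of the cost of a term at its entrance and again at its exit. Square-root weights of this kind are used by \citet{Gou26} and \citet{MFS26} to average networks in parallel, where the width grows with the number of terms.

\begin{lemma}\label{lem:sum}
Let $g_1,\dots,g_M:\R^q\to\R$ be chains of width at most $w$, with lengths $L_i$ and costs $a_i$. Then $\sum_ig_i$ is a chain of width at most $w+q+1$, length at most $\sum_iL_i$ and cost at most $e\sum_ia_i$.
\end{lemma}

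\begin{proof}
Terms of cost zero are constant and can be added by a final translation. After scaling, we may therefore assume that all $a_i>0$ and $\sum_ia_i=1$.

The chain $h_i(z)=a_i^{-1/2}g_i(a_i^{-1/2}z)$ has cost one. Folds commute with multiplication by positive numbers, so a positive factor can be moved from any affine map to the next. We can thus arrange that every linear part of $h_i$ has norm one. Then $(x,y,z)\mapsto(x,y,h_i(z))$ also has cost one, because its linear parts are block diagonal with blocks of norm one. For $x\in\R^q$ and $y\in\R$, use it as the middle step of
\[
(x,y)\ \longmapsto\ \big(x,\,y,\,\sqrt{a_i}\,x\big)\ \longmapsto\ \big(x,\,y,\,g_i(x)/\sqrt{a_i}\big)\ \longmapsto\ \big(x,\,y+g_i(x)\big).
\]
The first step and the last step, which is $(x,y,z)\mapsto(x,y+\sqrt{a_i}\,z)$, are linear maps of norm $\sqrt{1+a_i}$. Start from $(x,0)$, apply these blocks for $i=1,\dots,M$, and output $y$. The total cost is $\prod_i(1+a_i)\le e$.
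\end{proof}

\subsection{Replacing the cosine by a polynomial wave}

Let $m$ be the smallest even integer with $m\ge s+2$, and define
\[
\beta(t)=\sum_{j\ge1}j^{-m}\cos(2\pi jt).
\]
This function is even and $1$-periodic. On $[0,1]$ it equals a polynomial $P$, a multiple of the $m$th Bernoulli polynomial. Indeed, the series with exponent $2$ equals $\pi^2(t^2-t+1/6)$ on $[0,1]$, and two termwise integrations raise the exponent by two. For bounded functions $g$ on $\R^d$, put
\[
Tg(y)=\sum_{j\ge1}j^{-m}g(jy).
\]
Directly from the definition,
\begin{equation}\label{eq:T}
\|Tg\|_\infty\le2\|g\|_\infty,\qquad\text{and $T$ maps }\cos(2\pi k\cdot y)\text{ to }\beta(k\cdot y)\text{ for every }k\in\Z^d.
\end{equation}
So $T$ turns an approximation of $g$ by cosines into an approximation of $Tg$ by polynomial waves with the same coefficients. The next lemma shows that every function in $\mE^s$ has the form $Tg$.

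\begin{lemma}\label{lem:wave}
The operator $T$ is invertible on $\mE^s$, and $\|T^{-1}\|\le3$.
\end{lemma}

\begin{proof}
If $g\in\mE^s$ and $j\ge1$ is an integer, then $g(j\,\cdot)\in\mE^s$ and $\|g(j\,\cdot)\|_{\mH^s}\le j^s\|g\|_{\mH^s}$. Hence $\|T-\Id\|\le\sum_{j\ge2}j^{-2}<2/3$, and the Neumann series gives the claim.
\end{proof}

\section{Approximation theory}\label{sec:app}

We first prove the main theorem from the lemmas above and two standard propositions. After a comparison with earlier arguments, both propositions are proved in Section~\ref{subsec:props}.

\subsection{Main approximation result}

The following is Theorem 4.1 of \citet{SCHW26}, with the dependence of the width on $d$ made explicit.

\begin{theorem}\label{thm:main}
Let $s>d/2+1$. There are constants $C_{d,s},G_{d,s}\ge1$ and an integer $w_s\ge1$, the last depending only on $s$, with the following property. For every $B_0\ge0$, every $f\in\mH^s([0,1]^d,B_0)$ and every integer $D\ge1$, some network
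\[
\Phi\in\SSNN\big(\lceil C_{d,s}D\log_2(2D)\rceil,\ 4d+w_s,\ \max\{1,B_0\}G_{d,s}\big)
\]
satisfies $\|f-\Phi\|_\infty\le C_{d,s}B_0D^{-s/d}$ on $[0,1]^d$.
\end{theorem}

\begin{proof}
By scaling the output layer, we may assume that $B_0=1$. Put $J=\lceil d^{-1}\log_2(2D)\rceil$ and $K=2^J$. Then $D\le K^d\le2^{d+1}D$ and $1\le J\le2\log_2(2D)$.

\medskip
\textsc{Step 1. Expansion in polynomial waves.}
Extend $f$ by Whitney's theorem and multiply by a fixed smooth cutoff, so that the extension $\tilde f$ is supported in $(-1,2)^d$. With $\mathbf 1=(1,\dots,1)$, the function $y\mapsto\tilde f(6y-\mathbf 1)$ is supported in $(0,1/2)^d$. Add its reflection through the origin and periodize. The copies have disjoint supports, so we obtain $F\in\mE^s$ with $\|F\|_{\mH^s}\le C$ and
\[
f(x)=F(y_x)\quad\text{for }x\in[0,1]^d,\qquad\text{where }y_x=(x+\mathbf 1)/6.
\]
By Lemma~\ref{lem:wave}, $F=Tg$ with $g\in\mE^s$ and $\|g\|_{\mH^s}\le C$. The Jackson--Bernstein estimates in Proposition~\ref{prop:fourier} give a cosine polynomial $p(y)=\sum_{\|k\|_1\le K}c_k\cos(2\pi k\cdot y)$ with
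\begin{equation}\label{eq:coef}
\|g-p\|_\infty\le CK^{-s},\qquad\sum_k(1+\|k\|_1)|c_k|\le C.
\end{equation}
Applying \eqref{eq:T} to $g-p$ yields
\begin{equation}\label{eq:expansion}
\Big|f(x)-\sum_{\|k\|_1\le K}c_k\,\beta(k\cdot y_x)\Big|\le CK^{-s}\qquad\text{for }x\in[0,1]^d.
\end{equation}

\textsc{Step 2. Network approximation.}
Let $\tau$ apply the maps $t\mapsto|t-a|$ for $a=0,K/2,K/4,\dots,1$, in this order. It is a chain of width one, length $J+1$ and cost one. It sends $[-K,K]$ successively into $[0,K],[0,K/2],\dots,[0,1]$. Since $\beta$ is even and $1$-periodic and each $a$ is an integer, none of these maps changes the value of $\beta$. Therefore
\begin{equation}\label{eq:fold}
\beta(t)=P(\tau(t))\qquad\text{for }|t|\le K.
\end{equation}
Proposition~\ref{prop:poly} with $N=mJ$ gives a chain $P_N$ of length at most $CJ$ with $|P_N-P|\le CK^{-s}$ on $[0,1]$. Its width and cost are at most an integer $C_P$ that depends only on $s$. Define
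\begin{equation}\label{eq:network}
\Phi(x)=\sum_{\|k\|_1\le K}c_k\,P_N\big(\tau(k\cdot y_x)\big).
\end{equation}
On the cube we have $|k\cdot y_x|\le K$. Hence \eqref{eq:coef}--\eqref{eq:fold} give $\|f-\Phi\|_\infty\le CK^{-s}\le CD^{-s/d}$.

The sum \eqref{eq:network} has at most $(3K)^d$ terms. The term with index $k$ is a chain of width at most $\max\{d,C_P\}$, length at most $CJ$ and cost at most $C_P\|k\|_1|c_k|$. By Lemma~\ref{lem:sum} and \eqref{eq:coef}, $\Phi$ is a chain of width at most $2d+C_P+1$, length at most $CK^dJ\le CD\log_2(2D)$ and cost at most $C$. Lemma~\ref{lem:chain} completes the proof, with $w_s=2C_P+2$.
\end{proof}

\subsection{Comparison with existing arguments}

\citet{SCHW26} build networks for multivariate monomials and then treat three parts of a Taylor quasi-interpolant. The zeroth-order part uses multiscale differences of interpolants. The parts of orders $1$ to $d$ use localized products, differences of derivative coefficients and componentwise rescaling. The higher-order parts use a patching construction. These are their Propositions 4.1--4.4. Each has its own bound on the norm product, and their proofs occupy four appendices of a supplement. Our comparison relies on the account in their main text.

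The single formula \eqref{eq:network} replaces these constructions. It needs no partition of unity, no multivariate products and no case distinction by order or dimension. From their approach we keep the use of absolute values, the sequential accumulation of terms and the normalized sawtooth approximation of the square, all of which are proved here. The width $4d+w_s$ compares with the bound $20d4^d+8d+2$ in their Proposition 4.3.

Networks that fold the argument of a cosine appear in \citet{BN20} and \citet{EPGB21}, following \citet{Tel16}. The fixed-width cosine network of \citet{EPGB21} has depth of order $\log^2(1/\epsilon)$ at accuracy $\epsilon$. Using it for every frequency would give depth $D\log^2D$, which is too large for Theorem~\ref{thm:main}. This is the reason for passing to $\beta$.

The closest precedent for that step is the work of \citet{DDFHP22}, \citet{SV23} and \citet{SUV25}, who replace the cosine by a triangle wave. The last paper obtains nonlocal proofs of approximation rates in this way, without norm-product constraints. Its range is $0<s<1$, because the harmonics of the triangle wave decay only like $j^{-2}$. The wave $\beta$ allows any $s$ and still needs only logarithmic depth. Systems of dilates are classical \citep{Win44,HLS97}, and inverting a sum of dilations by a Neumann series is a known device; see \citet{BBCDG06}.

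\subsection{Supporting propositions}\label{subsec:props}

The first proposition rests on the squaring network of \citet{Yar17}, normalized as in \citet[Section 3.1]{SCHW26}.

\begin{proposition}[Polynomials of one variable]\label{prop:poly}
For every real polynomial $Q$ there is an integer $C_Q$ with the following property. For each integer $N\ge1$, some chain $Q_N:\R\to\R$ has width and cost at most $C_Q$, has length at most $C_QN$, and satisfies $|Q_N-Q|\le C_Q4^{-N}$ on $[0,1]$.
\end{proposition}

\begin{proof}
We begin with the square. Start from $(z,y)=(|t|,0)$, apply
\[
(z,y)\longmapsto\big(|z-2^{-j}|,\ y+2^{1-j}z-4^{-j}\big)\qquad\text{for }j=1,\dots,N,
\]
and let $q_N(t)$ be the final value of $y$. Each step preserves $z^2+y$. If $|t|\le1$, then $0\le z\le2^{-j}$ after step $j$, so $|q_N(t)-t^2|\le4^{-N}$. The linear part of step $j$ has norm at most $1+2^{1-j}$. Thus $q_N$ is a chain of width two, length $N+1$ and cost at most $e^2$.

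The polynomials with the stated property include $1$ and $t$, and they form a vector space by Lemma~\ref{lem:sum}. Let $Q$ be one of them, scaled so that $|Q|\le1$ on $[0,1]$. Since $q_N$ is $e^2$-Lipschitz on $\R$,
\[
|q_N\circ Q_N-Q^2|\le e^2|Q_N-Q|+4^{-N}\qquad\text{on }[0,1].
\]
The space is therefore closed under squaring. By $4ab=(a+b)^2-(a-b)^2$, it is closed under products, so it contains every polynomial.
\end{proof}

The second proposition combines Jackson's theorem with Bernstein's argument for the absolute convergence of Fourier series. It is the only place where $s>d/2+1$ is used.

\begin{proposition}[Cosine approximation]\label{prop:fourier}
Let $s>d/2+1$, and let $g\in\mE^s$ satisfy $\|g\|_{\mH^s}\le1$. For every integer $J\ge0$, there are real coefficients $c_k$, indexed by $k\in\Z^d$ with $\|k\|_1\le2^J$, such that
\[
\sup_y\Big|g(y)-\sum_kc_k\cos(2\pi k\cdot y)\Big|\le C2^{-Js},\qquad\sum_k(1+\|k\|_1)|c_k|\le C.
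\]
\end{proposition}

\begin{proof}
Fix a real, even, smooth function $\chi$ that equals one near the origin and is supported in $\{\|\xi\|_1\le1\}$. Its inverse Fourier transform $\kappa$ is a Schwartz function whose integral is one and whose other moments all vanish. The Fourier coefficients $\wh g(k)$ are real and even in $k$, so for $j\ge0$,
\[
p_j(y):=\int_{\R^d}g(y-2^{-j}z)\kappa(z)\,dz=\sum_{k\in\Z^d}\chi(2^{-j}k)\,\wh g(k)\cos(2\pi k\cdot y).
\]
By Taylor's formula, $g(y-h)-g(y)$ is a polynomial in $h$ without constant term, plus a remainder of size at most $C\|h\|_2^s$. The polynomial integrates to zero against $\kappa$, and hence $\|g-p_j\|_\infty\le C2^{-js}$.

Put $p_{-1}=0$. For $j\ge0$, the function $p_j-p_{j-1}$ is bounded by $C2^{-js}$. It has at most $C2^{jd}$ nonzero Fourier coefficients, all with $\|k\|_1\le2^j$. The Cauchy--Schwarz inequality and Parseval's identity give
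\[
\sum_k(1+\|k\|_1)\big|\wh p_j(k)-\wh p_{j-1}(k)\big|\le C2^{j(1+d/2-s)}.
\]
These bounds are summable in $j$, so we can take $c_k=\wh p_J(k)$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Statistical estimation}\label{sec:est}

For completeness, we deduce the regression bound in Theorem 5.1 of \citet{SCHW26}. Like them, we compare the estimator with the approximating network and cover a class of centered networks.

\subsection{Penalized least squares estimation}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y=f_0(X)+\varepsilon$.

\begin{assumption}\label{ass:noise}
For some $\nu>0$ and all $t\in\R$, we have $\E(e^{t\varepsilon}\mid X)\le e^{\nu^2t^2/2}$ almost surely.
\end{assumption}

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\|\cdot\|_X$ for the $L^2$ norm under the law of $X$. The excess risk of $f$ is then $\|f-f_0\|_X^2$. Put
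\[
r_n=\bigg\{\frac{\log^2(en)}{n}\bigg\}^{2s/(2s+d)},\qquad D_n=\big\lceil r_n^{-d/(2s)}\big\rceil.
\]
Let $L$ and $\mW$ be the depth and width in Theorem~\ref{thm:main} for $D=D_n$, and let $\lambda_n=c_\lambda r_n$ for any fixed $c_\lambda>0$. The estimator $\wh f$ is a minimizer of $\|Y-f\|_n^2+\lambda_n\rho(f)$ over $\FNN(L,\mW)$. As in \citet{SCHW26}, a measurable minimizer is assumed to exist. From now on, $C$ may also depend on $B_0$, $\nu$ and $c_\lambda$. The definitions give $1/n\le r_n\le2$ and $L\log(en)\le Cnr_n$.

\subsection{Non-asymptotic error bounds}

Let $\mU=\{f\in\SSNN(L,\mW,1):f(0)=0\}$. We need two facts that \citet{SCHW26} also use.

\begin{lemma}\label{lem:cover}
Every network $f$ is $\rho(f)$-Lipschitz. For $0<\delta\le1$, the class $\mU$ contains a $\delta$-net, in the supremum norm on the cube, with at most $(CL/\delta)^{CL}$ elements.
\end{lemma}

\begin{proof}
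A segment in the input space splits into finitely many intervals on which the sets $I_\ell$ of strictly positive hidden units are constant. These sets are admissible. On each interval, the derivative is obtained by applying $W^{(L+1)}_{I_{L+1},I_L}\cdots W^{(1)}_{I_1,I_0}$ to the direction of the segment, where $I_0$ and $I_{L+1}$ are the full sets. This proves the first claim.

Let $f\in\mU$. Rescaling the layers by positive numbers preserves admissibility, so we may assume that every factor in $\rho(f)$ is at most one. (If $\rho(f)=0$, use the zero network.) Single hidden units are admissible, so all weights lie in $[-1,1]$. Let $v_\ell$ be the preactivation of layer $\ell$ at $x=0$. Then $f=\Gamma_{L+1}\circ\cdots\circ\Gamma_1$, where
\[
\Gamma_\ell(z)=\sigma(W^{(\ell)}z+v_\ell)-\sigma(v_\ell)\quad(\ell\le L),\qquad\Gamma_{L+1}(z)=W^{(L+1)}z.
\]
These are the original layers up to translations. By the first paragraph, $\Gamma_\ell\circ\cdots\circ\Gamma_1$ is $1$-Lipschitz, so it maps the cube into the ball $\|z\|_2\le\sqrt d$. Likewise, $\Gamma_{L+1}\circ\cdots\circ\Gamma_{\ell+1}$ is $\mW$-Lipschitz on its whole domain, because $\|W^{(\ell+1)}\|_{\op}\le\mW$. On the ball, the entries of $W^{(\ell)}z$ lie in $[-R,R]$ with $R=\sqrt{d\mW}$. Clipping the entries of $v_\ell$ to $[-R,R]$ therefore leaves $\Gamma_\ell$ unchanged there.

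Suppose that a second such network $f'$ has the same layer sizes, and that its weights and clipped vectors are entrywise within $\eta$ of those of $f$. Then $\|\Gamma_\ell-\Gamma_\ell'\|_2\le C\eta$ on the ball. Replacing $\Gamma_1,\Gamma_2,\dots$ by $\Gamma_1',\Gamma_2',\dots$ in this order gives $\|f-f'\|_\infty\le CL\eta$. There are at most $\mW^L$ choices of layer sizes, each with at most $CL$ bounded parameters. Divide their range into cells of side $\eta=\delta/(CL)$, and pick one member of $\mU$ from each occupied cell.
\end{proof}

\begin{theorem}\label{thm:est}
Let $f_0\in\mH^s([0,1]^d,B_0)$ with $s>d/2+1$. Under Assumption~\ref{ass:noise},
\[
\E\|\wh f-f_0\|_X^2\le Cr_n\qquad\text{and}\qquad\E\{\rho(\wh f)^4\}\le C.
\]
\end{theorem}

\begin{proof}
Write $\Delta=\wh f-f_0$ and $\wh\rho=\rho(\wh f)$. Then $\wh f=\wh f(0)+\wh\rho\,h$ for some $h\in\mU$. By Lemma~\ref{lem:cover}, $\mU$ contains an $n^{-2}$-net $h_1,\dots,h_M$ with $\log(2M)\le Cnr_n$. By Theorem~\ref{thm:main}, some $\Phi\in\FNN(L,\mW)$ satisfies $\|\Phi-f_0\|_\infty^2\le Cr_n$ and $\rho(\Phi)\le C$.

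\medskip
\textsc{Step 1. Empirical error and norm product.}
Comparing $\wh f$ with the zero network and with $\Phi$ gives
\[
\lambda_n\wh\rho\le\|Y\|_n^2,\qquad\|\Delta\|_n^2+\lambda_n\wh\rho\le Cr_n+2\langle\varepsilon,\Delta\rangle_n-2\langle\varepsilon,\Phi-f_0\rangle_n.
\]
Let $V_j\subseteq\R^n$ be the span of $1,f_0,\Phi,h_j$, evaluated at the design points. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put $Z=\max_j\|\Pi_j\varepsilon\|_n$. Given the design, the at most $4M$ coordinates of these projections in orthonormal bases are sub-Gaussian with variance proxy $\nu^2/n$. A union bound gives $\E Z^8\le Cr_n^4$.

The vector $\Delta$ is within $\wh\rho/n^2$ of some $V_j$, and $Z\le\|\varepsilon\|_n$. Hence $\langle\varepsilon,\Delta\rangle_n\le Z\|\Delta\|_n+2\|\varepsilon\|_n\wh\rho/n^2$. Also $|\langle\varepsilon,\Phi-f_0\rangle_n|\le CZ\sqrt{r_n}$. Since $\wh\rho\le Cn\|Y\|_n^2$, we conclude that
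\[
\tfrac12\|\Delta\|_n^2+\lambda_n\wh\rho\le C\big(r_n+Z^2+\|\varepsilon\|_n\|Y\|_n^2/n\big).
\]
Each moment of $\|\varepsilon\|_n$ and $\|Y\|_n$ is bounded uniformly in $n$. Taking fourth moments gives $\E\|\Delta\|_n^8\le Cr_n^4$ and $\E\wh\rho^{\,4}\le C$.

\medskip
\textsc{Step 2. Population error.}
Put $S=1+\wh\rho+|\wh f(0)|$. Since $|\wh f(0)|\le\|\Delta\|_n+B_0+\sqrt d\,\wh\rho$, Step 1 gives $\E S^4\le C$. The function $\Delta/S$ is a combination of $1,h,f_0$ with coefficients in $[-1,1]$. Round these coefficients to multiples of $1/n$, and replace $h$ by a nearest $h_j$. This places $\Delta/S$ uniformly within $C/n$ of a fixed family $\mathcal G$ of at most $(2n+1)^3M$ functions, all bounded by $A=1+\sqrt d+B_0$.

For $g\in\mathcal G$, apply the inequality $e^{-t}\le1-t/2$ on $[0,1]$ to $t=g(X_i)^2/A^2$. By independence,
\[
\E\exp\big\{n(\|g\|_X^2-2\|g\|_n^2)/(2A^2)\big\}\le1.
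\]
By Markov's inequality and a union bound, $U=\max_{g\in\mathcal G}(\|g\|_X^2-2\|g\|_n^2)_+$ satisfies $\E U^2\le Cr_n^2$. Finally,
\[
\|\Delta\|_X^2\le2\|\Delta\|_n^2+S^2(U+C/n),
\]
and the Cauchy--Schwarz inequality gives $\E\|\Delta\|_X^2\le Cr_n$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

The approximation theorem of \citet{SCHW26} follows from a summation lemma and a change of wave, together with standard estimates for polynomials and Fourier series. In this proof, the depth is the number of frequencies times the logarithmic depth of one polynomial. The norm product is at most a constant times the first moment of the coefficients.

The argument also accounts for the threshold $s>d/2+1$, which is Bernstein's condition for that moment to be finite. It does not decide whether the theorem holds for $1<s\le d/2+1$. An extension by this route would have to use cancellation between frequencies, which Lemma~\ref{lem:sum} ignores. Apart from the width, we have not tracked how the constants depend on the dimension.

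\end{document}
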